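\documentclass[10pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Uball}{\mathbb B}
\newcommand{\Solv}{\mathcal S}
\newcommand{\SVI}{{\rm SVI}}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}(#1,#2)}
\newcommand{\haus}[2]{{\rm haus}(#1,#2)}
\newcommand{\iu}{{\rm i}}

\title[On the Limits of Lipschitz Truncation]
{On the Limits of Lipschitz Truncation for Solution Mappings to Paraconcave Set-Valued Inclusions}
\author{Claude}
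\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Under Lipschitz dependence on the parameter and a regularity condition on outer prederivatives, the solution mapping to a set-valued inclusion $F(p,x)\subseteq C$ is Aubin continuous. Uderzo showed that it becomes Lipschitz continuous after truncation if $F$ is also $C$-concave. This paper keeps his regularity hypotheses and requires concavity only in $x$, up to an error $t\beta(t)$ on segments of length $t$, where $\beta(t)$ is nondecreasing and $\beta(t)/t$ is nonincreasing. All such problems admit a Lipschitz truncation if and only if $\int_0^1\beta(t)\,dt/t<\infty$.

If this integral diverges, $\int_0^1\beta(t)^2\,dt/t<\infty$, and $x$ ranges in a Hilbert space, then a truncation with a parameter-dependent cut-off has modulus of continuity $O(h\int_h^1\beta(t)\,dt/t)$. This order is optimal. For every such $\beta$ there is a scalar inequality, with two unknowns and two parameters, whose solution mapping has no local selection of smaller order, whether single-valued or set-valued.
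\end{abstract}

\maketitle

\section{Introduction and problem statement}

There are two common ways of saying that the solution set of a problem depends on a parameter in a Lipschitzian manner. The first uses the Pompeiu-Hausdorff distance. The second, Aubin continuity, asks only that solutions near a reference point can be followed at a linear rate as the parameter moves. Implicit multifunction theorems usually deliver the second property (see \cite{DonRoc14}). The first is more useful when the parameter changes many times. If the solution mapping contains a bounded Lipschitz continuous multifunction, a solution can be updated indefinitely, at a cost proportional to each change, without drifting away. It is therefore of interest to know when the second property leads to the first.

This question is studied here for the problems that express the robust fulfilment of cone constraints. Let $\Pb$ and $\Y$ be normed spaces, let $\X$ be a Banach space, let $C\subset\Y$ be a closed convex cone with nonempty interior, and let $F:\Pb\times\X\rightrightarrows\Y$ have nonempty values. One seeks $x\in\X$ with
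$$
  F(p,x)\subseteq C, \leqno (\SVI_p)
$$
and the set of such $x$ is denoted by $\Solv(p)$. Uderzo \cite[Proposition 4.1]{Uder20} gave conditions under which $\Solv$ is Aubin continuous at a point $(\bar p,\bar x)$. Problems satisfying them will be called \emph{regular} (Definition \ref{def:reg}). He also proved \cite[Corollary 4.8]{Uder20} that, if the problem is regular and $F$ is $C$-concave, then $p\leadsto\Solv(p)\cap U$ is Lipschitz continuous near $\bar p$ for some neighbourhood $U$ of $\bar x$. His proof rests on the truncation theorem for convex-valued mappings \cite[Theorem 3E.3]{DonRoc14}.

The aim of this paper is to find how much concavity that result needs. The concavity inclusion is imposed only in $x$, and only up to an error $t\beta(t)$ on segments of length $t$. Here $\beta$ is positive and nondecreasing, and $\beta(t)/t$ is nonincreasing. The answer is governed by
\begin{equation}\label{eq:D}
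   D_\beta(h)=1+\int_h^1\frac{\beta(t)}{t}\,dt,\qquad 0<h\le 1.
\end{equation}
The following facts are proved for regular problems.
\begin{itemize}
\item[1.] If $D_\beta$ is bounded, truncation by any small ball is Lipschitz continuous near $\bar p$. If $D_\beta$ is unbounded, there is a problem with $\Pb=\X=\R^2$ and $\Y=\R$ whose solution mapping contains no nonempty-valued Lipschitz continuous multifunction near $\bar p$ (Theorem \ref{thm:dini} and Corollary \ref{cor:threshold}).
\item[2.] If $\X$ is a Hilbert space and $\int_0^1\beta(t)^2dt/t<\infty$, a truncation whose cut-off depends on $p$ has modulus of continuity $O(hD_\beta(h))$. For each such $\beta$ with $D_\beta$ unbounded, a planar example gives a matching lower bound (Theorems \ref{thm:upper} and \ref{thm:lower}).
\end{itemize}
For instance, let $\beta(t)$ behave like $(\log(1/t))^{-\alpha}$ near $0$. The optimal modulus in Hilbert spaces is then of order $h$ for $\alpha>1$, of order $h\log\log(1/h)$ for $\alpha=1$, and of order $h(\log(1/h))^{1-\alpha}$ for $1/2<\alpha<1$.

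It is known that truncating an Aubin continuous mapping may destroy even lower semicontinuity (see \cite[Section 2]{Dont02}). That observation concerns a poorly placed cut-off, whereas the lower bound obtained here applies to every way of choosing subsets of the solution sets. The closest earlier work on nonconvex values appears to be that of Balashov and Repov\v s \cite{BalRep10}. They measure the distance from midpoints of chords to a set, and prove uniform continuity of intersections with uniformly convex-valued mappings. Their condition requires a defect of the second order, which corresponds to $\beta(t)=O(t)$.

The sufficiency of the Dini condition is the easy part of what follows. It relies on a dyadic summation familiar from semiconcave functions \cite[Section 2.1]{CanSin04}. The main contributions are the counterexample and the exact order of the loss. For a single flat set, square summability of the defects already yields bi-Lipschitz parameterizations (see \cite{Toro95}), so one might expect the threshold to involve $\beta^2$. The example shows that sets moving with a parameter behave differently.

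The rest of the paper is arranged as follows. Section \ref{Sect:2} fixes the hypotheses and derives a geometric lemma on the solution sets. Section \ref{Sect:3} contains the upper estimates, and Section \ref{Sect:4} the construction showing that they are sharp. Section \ref{Sect:5} lists what remains open.

\section{Preliminaries}\label{Sect:2}

\subsection{Multiselections and moduli}

The closed ball with center $x$ and radius $r$ is written $\ball{x}{r}$, and $\Uball$ is the closed unit ball. The Pompeiu-Hausdorff distance is written ${\rm haus}$.

\begin{definition}[Multiselections and soft truncations]
Let $V$ be a neighbourhood of $\bar p$. A \emph{multiselection} of $\Solv$ on $V$ is a mapping $T:V\rightrightarrows\X$ with $\varnothing\ne T(p)\subseteq\Solv(p)$ for all $p\in V$. Its \emph{modulus of continuity} is
$$
 \omega_T(h)=\sup\{\haus{T(p)}{T(q)}\ |\ p,q\in V,\ \|p-q\|\le h\}.
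$$
It is a \emph{soft truncation of radius} $r$ if
$$
 \Solv(p)\cap\ball{\bar x}{r}\subseteq T(p)\subseteq\Solv(p)\cap\ball{\bar x}{2r},\quad\forall p\in V.
$$
\end{definition}

Nonempty-valued truncations $\Solv(\cdot)\cap U$ and single-valued selections are both multiselections.

A \emph{modulus} is a nondecreasing function $\beta:(0,\infty)\to(0,\infty)$ such that $\beta(t)/t$ is nonincreasing. In particular $\beta(\lambda t)\le\lambda\beta(t)$ for $\lambda\ge1$. A modulus is \emph{Dini} if $\int_0^1\beta(t)\,dt/t<\infty$, and \emph{square Dini} if $\int_0^1\beta(t)^2\,dt/t<\infty$. A Dini modulus is square Dini, and a square Dini modulus satisfies $\beta(0+)=0$.

\subsection{Regular paraconcave inclusions}

A positively homogeneous mapping $H:\X\rightrightarrows\Y$ is an \emph{outer prederivative} of $\Phi:\X\rightrightarrows\Y$ at $x$ if, for each $\epsilon>0$, one has $\Phi(x+v)\subseteq\Phi(x)+H(v)+\epsilon\|v\|\Uball$ for all sufficiently small $v$. The next definition gathers hypotheses (i)--(vi) of \cite[Proposition 4.1]{Uder20}. The upper semicontinuity in $p$ listed there follows from (iv) below.

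\begin{definition}[Regular problem]\label{def:reg}
Problem $(\SVI_p)$ is \emph{regular} at $(\bar p,\bar x)$ if:

(i) $\bar x\in\Solv(\bar p)$;

(ii) $F(p,\cdot)$ is lower semicontinuous on $\X$ for all $p$ near $\bar p$;

(iii) there is $\sigma>0$ such that, for all $(p,x)$ near $(\bar p,\bar x)$, the mapping $F(p,\cdot)$ has an outer prederivative $H_{p,x}$ at $x$ and, if $x\notin\Solv(p)$, then $H_{p,x}(u)+\sigma\Uball\subseteq C$ for some unit vector $u$;

(iv) the mappings $F(\cdot,x)$, for $x$ near $\bar x$, are Lipschitz continuous with a common rate on a common neighbourhood of $\bar p$.
\end{definition}

\begin{proposition}[{\cite[Remark 2.1 and Proposition 4.1]{Uder20}}]\label{pro:source}
If $(\SVI_p)$ is regular at $(\bar p,\bar x)$, there are $\zeta,\eta>0$ and $L\ge1$ such that, for all $p,q\in\ball{\bar p}{\zeta}$:

(t) $\Solv(p)$ is closed;

(tt) $\dist{x}{\Solv(p)}\le\sigma^{-1}\sup_{y\in F(p,x)}\dist{y}{C}$ for all $x\in\ball{\bar x}{\eta}$;

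(ttt) for each $x\in\Solv(p)\cap\ball{\bar x}{\eta}$ there is $x'\in\Solv(q)$ with $\|x'-x\|\le L\|p-q\|$.
\end{proposition}

The following relaxation of concavity is modelled on the paraconvex functions of Rolewicz \cite{Role00}.

\begin{definition}[Paraconcavity]
Given a modulus $\beta$, the mapping $F$ is \emph{$\beta$-paraconcave in $x$} if
$$
 F(p,\lambda x+(1-\lambda)y)\subseteq\lambda F(p,x)+(1-\lambda)F(p,y)+C+\beta(\|x-y\|)\|x-y\|\Uball
$$
for all $p\in\Pb$, all distinct $x,y\in\X$ and all $\lambda\in[0,1]$.
\end{definition}

A $C$-concave mapping satisfies this inclusion without the last term, so it is $\beta$-paraconcave in $x$ for every $\beta$. Paraconcavity will be used only through the next lemma, which allows one to move inside $\Solv(p)$ by a prescribed distance, almost along a chord. Bisection by approximate midpoints is also used in \cite{BalRep10}.

\begin{lemma}[Almost straight moves]\label{lem:move}
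Let $(\SVI_p)$ be regular at $(\bar p,\bar x)$, and let $F$ be $\beta$-paraconcave in $x$, with $\beta(0+)=0$. Then there are $R\in(0,\eta]$ and $M>0$ with the following property. If $p\in\ball{\bar p}{\zeta}$, $x,y\in\Solv(p)\cap\ball{\bar x}{R}$ and $0<t\le d=\|y-x\|$, then some $z\in\Solv(p)$ satisfies
$$
  \|z-x\|=t,\qquad
  \left\|\frac{z-x}{t}-\frac{y-x}{d}\right\|\le M\int_{t/2}^{d}\frac{\beta(s)}{s}\,ds.
$$
\end{lemma}

\begin{proof}
Put $b=2\beta/\sigma$, and choose $R$ with $11R\le\eta$ and $b(2R)\le1/4$. Consider a segment of length $s>0$ with endpoints in $\Solv(p)\cap\ball{\bar x}{\eta}$. On it, $F(p,\cdot)$ takes values contained in $C+\beta(s)s\Uball$. By Proposition \ref{pro:source}(tt), each point of the segment is within $b(s)s$ of a point of $\Solv(p)$. All points constructed below lie in $\ball{x}{5d}\subseteq\ball{\bar x}{\eta}$, and all segments used have length at most $d\le 2R$.

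Let $y_0=y$. Given $y_k$, write $y_k-x=d_ke_k$ with $d_k>0$ and $\|e_k\|=1$. Choose $y_{k+1}\in\Solv(p)$ within $b(d_k)d_k$ of $(x+y_k)/2$. Then
$$
   d_k/4\le d_{k+1}\le3d_k/4,\qquad\|e_{k+1}-e_k\|\le4b(d_k).
$$
Let $k$ be the last index with $d_k\ge t$. Thus $d_k<4t$, and $a=b(d_k)d_k<t$. Choose $z^\pm\in\Solv(p)$ within $a$ of $x+(t\pm a)e_k$, except that $z^+=y_k$ if $t+a>d_k$. Both points lie within $2a$ of $x+te_k$, and
\begin{equation}\label{eq:bracket}
  \|z^--x\|\le t\le\|z^+-x\|.
\end{equation}
As long as they differ, replace one of them by an approximate midpoint in $\Solv(p)$, in such a way that \eqref{eq:bracket} is preserved. Both the displacement and the new gap are at most $3/4$ of the old gap. The two points therefore converge to some $z\in\Solv(p)$ with $\|z-x\|=t$ and
$$
  \|z-(x+te_k)\|\le2a+3\cdot4a\le56\,b(d_k)t.
$$
Hence $\|(z-x)/t-e_0\|\le56\sum_{l\le k}b(d_l)$. Finally, $b(d_l)\le4\int_{3d_l/4}^{d_l}b(s)\,ds/s$, and these intervals of integration lie in $[t/2,d]$ and do not overlap. So $M=448/\sigma$ works.
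\end{proof}

\section{Upper estimates for truncated solution mappings}\label{Sect:3}

In this section $\zeta$, $L$, $R$ and $M$ are the constants of Proposition \ref{pro:source} and Lemma \ref{lem:move}. The first result contains \cite[Corollary 4.8]{Uder20}.

\begin{theorem}[Lipschitz truncation under a Dini condition]\label{thm:dini}
Suppose that:

(i) $(\SVI_p)$ is regular at $(\bar p,\bar x)$;

(ii) $F$ is $\beta$-paraconcave in $x$ for a Dini modulus $\beta$.

\noindent Then, for every sufficiently small $r>0$, the mapping $p\leadsto\Solv(p)\cap\ball{\bar x}{r}$ is nonempty-valued and Lipschitz continuous with rate $3L$ on a neighbourhood of $\bar p$.
\end{theorem}

\begin{proof}
Assume $\bar x=0$. Take $r\le R/2$ with $M\int_0^{2r}\beta(s)\,ds/s\le1/4$, and take $\delta\in(0,\zeta]$ with $L\delta\le r/7$. Let $p,q\in\ball{\bar p}{\delta}$. By Proposition \ref{pro:source}(ttt), there is $y\in\Solv(q)$ with $\|y\|\le r/7$. In particular the truncation has nonempty values.

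Put $\epsilon=L\|p-q\|\le2r/7$. Given $x\in\Solv(p)\cap r\Uball$, choose $x'\in\Solv(q)$ with $\|x'-x\|\le\epsilon$. Only the case $\|x'\|>r$ needs attention. In that case $d=\|y-x'\|$ satisfies
$$
  2\epsilon\le d\le2r,\qquad \|x'\|-\|y\|\ge\tfrac34(\|x'\|+\|y\|)\ge\tfrac34d.
$$
Apply Lemma \ref{lem:move} to $x'$ and $y$, with $t=2\epsilon$. The resulting $z\in\Solv(q)$ satisfies $\|z-x\|\le3\epsilon$ and, by convexity of the norm,
$$
 \|z\|\le\Big\|x'+\frac td(y-x')\Big\|+\frac t4\le\|x'\|-\frac{3t}4+\frac t4\le r.
$$
Interchanging $p$ and $q$ completes the proof.
\end{proof}

Without the Dini condition, the direction of a chord can be followed only across a limited range of scales. The next proof uses one moving point for each such range, and each point pursues the preceding one. The individual moves resemble Moreau's catching-up scheme \cite{More77}.

\begin{theorem}[Soft truncation in Hilbert spaces]\label{thm:upper}
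Suppose that:

(i) $\X$ is a Hilbert space and $(\SVI_p)$ is regular at $(\bar p,\bar x)$;

(ii) $F$ is $\beta$-paraconcave in $x$ for a square Dini modulus $\beta$.

\noindent Then, for every sufficiently small $r>0$, there is a closed-valued soft truncation $T$ of radius $r$, defined on a neighbourhood of $\bar p$, such that
$$
   \omega_T(h)=O\big(hD_\beta(h)\big)\quad\hbox{as }h\downarrow0.
$$
\end{theorem}

\begin{proof}
By Theorem \ref{thm:dini}, one may assume that $\beta$ is not Dini. One may also assume $L=1$, after multiplying the norm of $\Pb$ by $L$, because $D_\beta(Lh)\le D_\beta(h)$. Fix $0<r\le\min\{R/3,1\}$ and put $K=11M+1$.

\smallskip
\emph{Step 1: choice of the scales.} Define
$$
  v_0=9K^2,\qquad v_{j+1}=v_j+\frac{9K^2}{v_j}\le2v_j.
$$
Time steps $\tau_j$ are chosen next, with the notation $\Delta_j=v_j\tau_j$. Take $\tau_0\in(0,\zeta]$ so small that
\begin{equation}\label{eq:tau0}
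  13\Delta_0\le r,\qquad
  9K^2\Big(\beta(\Delta_0)+\int_0^{\Delta_0}\frac{\beta(s)^2}{s}\,ds\Big)\le1,
\end{equation}
and set $V=\ball{\bar p}{\tau_0}$. Given $\tau_j$, let $\tau_{j+1}=4^{-n}\tau_j$, where $n\ge1$ is the least integer for which
$$
   \int_{\Delta_{j+1}}^{\Delta_j}\frac{\beta(s)}{s}\,ds\ge\frac1{v_j}.
$$
Such an integer exists because $\beta$ is not Dini. Then $\Delta_{j+1}\le\Delta_j/2$, and summing the increments of $v_j$ gives
\begin{equation}\label{eq:vj}
  v_j\le9K^2\Big(1+\int_{\Delta_j}^{\Delta_0}\frac{\beta(s)}{s}\,ds\Big).
\end{equation}
Since $\beta$ is nondecreasing, \eqref{eq:tau0} and \eqref{eq:vj} imply $v_j\beta(\Delta_j)\le1$. By the minimality of $n$, the integral of $\beta(s)/s$ between $\min\{4\Delta_{j+1},\Delta_j\}$ and $\Delta_j$ is at most $1/v_j$. Consequently,
\begin{equation}\label{eq:block}
 \int_{\Delta_{j+1}/8}^{7\Delta_j}\frac{\beta(s)}{s}\,ds\le\frac1{v_j}+(\log32+6)\beta(\Delta_j)\le\frac{11}{v_j}.
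\end{equation}

\smallskip
\emph{Step 2: a single move.} Let $q\in V$ and $x,y\in\ball{\bar x}{2r}$, with $\|x-y\|\le6\Delta_j$. Suppose that there are $x',y'\in\Solv(q)$ with $\|x'-x\|\le\tau_{j+1}$ and $\|y'-y\|\le\tau_j$. The claim is that some $z\in\Solv(q)$ satisfies
\begin{equation}\label{eq:step}
 \|z-x\|\le\Delta_{j+1},\qquad\|z-y\|\le\max\{\|x-y\|-v_j\tau_{j+1},\,5\Delta_j\}.
\end{equation}
If $\|x-y\|\le4\Delta_j$, take $z=x'$. Otherwise, write $v=v_j$, $h=\tau_{j+1}$ and $e=(y-x)/\|y-x\|$, and put
$$
   w=v+\frac{4K^2}{v},\qquad t=wh-\langle x'-x,e\rangle\in[vh/2,\,2vh].
$$
One has $t\le3\Delta_j\le\|y'-x'\|\le7\Delta_j$ and $t/2\ge\Delta_{j+1}/8$. The unit vector along $y'-x'$ differs from $e$ by at most $4\tau_j/\|y-x\|\le1/v$. Lemma \ref{lem:move} and \eqref{eq:block} thus give
$$
  z=x'+tu\in\Solv(q),\qquad\|u\|=1,\qquad\|u-e\|\le K/v.
$$
Decompose $z-x=ae+z^\perp$ with $z^\perp$ orthogonal to $e$. Since $a=wh-t\|u-e\|^2/2$,
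$$
  wh-\frac{K^2h}{v}\le a\le wh,\qquad\|z^\perp\|\le h+\frac{tK}{v}\le3Kh.
$$
It follows that $\|z-x\|\le h\sqrt{w^2+9K^2}\le h(v+9K^2/v)=\Delta_{j+1}$. Moreover $\|y-x\|-a\ge2vh$, so that
$$
 \|z-y\|\le\|y-x\|-a+\frac{9K^2h^2}{4vh}\le\|y-x\|-vh.
$$
This proves \eqref{eq:step}. Fix one such point $z=z_j(x,y,q)$ for every admissible triple $(x,y,q)$.

\smallskip
\emph{Step 3: following a path of parameters.} Let $\pi:[0,\infty)\to V$ be $1$-Lipschitz, and let $x^0\in\Solv(\pi(0))\cap\ball{\bar x}{r}$. For each $j\ge0$, a function $x_j:[0,\infty)\to\X$ will be constructed. It is constant on the intervals $[n\tau_j,(n+1)\tau_j)$, starts at $x_j(0)=x^0$, and satisfies
\begin{gather}
 x_j(n\tau_j)\in\Solv(\pi(n\tau_j)),\qquad\|x_j((n+1)\tau_j)-x_j(n\tau_j)\|\le\Delta_j,\label{eq:jumps}\\
 \|x_{j+1}(t)-x_j(t)\|\le6\Delta_j,\quad\forall t\ge0.\label{eq:lag}
\end{gather}
For $n\ge1$, let $x_0(n\tau_0)$ be a point of $\Solv(\pi(n\tau_0))$ within $2\tau_0$ of $x^0$, chosen as a function of $x^0$ and $\pi(n\tau_0)$ only. Then \eqref{eq:jumps} holds for $j=0$. As long as \eqref{eq:lag} holds, all the points constructed are within $2\tau_0+12\Delta_0\le r$ of $x^0$, so they belong to $\ball{\bar x}{2r}$.

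Suppose that $x_j$ is known, and that $x_{j+1}$ has been defined up to a time $t=n\tau_j$ at which \eqref{eq:lag} holds. For $l=1,\dots,\tau_j/\tau_{j+1}$ put
$$
 x_{j+1}(t+l\tau_{j+1})=z_j\big(x_{j+1}(t+(l-1)\tau_{j+1}),\ x_j(t),\ \pi(t+l\tau_{j+1})\big).
$$
The points $x'$ and $y'$ required in Step 2 are supplied by Proposition \ref{pro:source}(ttt). By \eqref{eq:step}, each jump is at most $\Delta_{j+1}$, and
$$
  \|x_{j+1}(t+l\tau_{j+1})-x_j(t)\|\le\max\{6\Delta_j-lv_j\tau_{j+1},\,5\Delta_j\}.
$$
For the last $l$ the right-hand side equals $5\Delta_j$. At that moment $x_j$ jumps by at most $\Delta_j$. Thus \eqref{eq:lag} holds up to time $t+\tau_j$, and the construction continues.

The functions $x_j$ converge uniformly to a function $x(\cdot)$, with $\|x(t)-x_j(t)\|\le12\Delta_j$. Since $\dist{x_j(t)}{\Solv(\pi(t))}\le\tau_j$, one has $x(t)\in\Solv(\pi(t))\cap\ball{\bar x}{2r}$. If $\tau_{j+1}<h\le\tau_j$, then $x_{j+1}$ has at most $2h/\tau_{j+1}$ jumps in $(t,t+h]$. Using \eqref{eq:vj} and $h\le\Delta_j$, one finds
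\begin{equation}\label{eq:pathmod}
 \|x(t+h)-x(t)\|\le2v_{j+1}h+24\Delta_{j+1}\le52v_jh\le468K^2hD_\beta(h).
\end{equation}
By construction, $x(t)$ depends only on $x^0$ and on the restriction of $\pi$ to $[0,t]$.

\smallskip
\emph{Step 4: definition of $T$.} Let $T(p)$ be the closure of the set of all points $x(t)$ obtained in Step 3, as $\pi$, $x^0$ and $t$ vary subject to $\pi(t)=p$. Taking $t=0$ shows that $T(p)$ contains $\Solv(p)\cap\ball{\bar x}{r}$, which is nonempty since $\tau_0\le r$. Hence $T$ is a soft truncation of radius $r$.

Let $\pi(t)=p$, and let $q\in V$ satisfy $0<\|q-p\|\le h\le\tau_0$. Modify $\pi$ after time $t$, so that it runs along the segment from $p$ to $q$, arrives at time $t+h$, and then stops. This does not change $x(t)$. By \eqref{eq:pathmod}, the point $x(t)$ is within $468K^2hD_\beta(h)$ of $T(q)$. The assertion follows by symmetry.
\end{proof}

\section{A matching lower bound}\label{Sect:4}

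In this section $\R^2$ is identified with $\mathbb C$, and $a\lesssim a'$ means that $a$ is at most an absolute constant times $a'$.

\begin{theorem}[Lower bound for all multiselections]\label{thm:lower}
Let $\beta$ be a modulus that is square Dini but not Dini. Let $\Pb=\X=\R^2$, $\Y=\R$ and $C=[0,\infty)$. There are a single-valued mapping $F$ and a constant $c>0$ such that:

(t) $(\SVI_p)$ is regular at $(0,0)$, and $F$ is $\beta$-paraconcave in $x$;

(tt) every multiselection $T$ of $\Solv$, on any neighbourhood of $0$, satisfies
$$
   \liminf_{h\downarrow0}\frac{\omega_T(h)}{hD_\beta(h)}\ge c.
$$
\end{theorem}

The solution sets will be nearly straight arcs carrying small spirals. As $p$ runs around a circle, the center of each spiral follows a nonrectifiable path. At every scale this motion is nearly tangent to the arc, so the arc itself moves at bounded speed. A point of the arc that moves too slowly cannot overtake a spiral. A steady translation then pushes such a point out of every bounded set.

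\subsection{A family of spiralling curves}

The path of the centers is built from a Riesz product whose factors are modelled on Kuiper's corrugations \cite{Kuip55}. The classical inequalities of Bohr and Bernstein (see \cite[Chapter I]{Katz04}) are needed in the following form. If $w$ is a $1$-periodic trigonometric polynomial whose frequencies $n$ satisfy $\lambda/2\le|n|\le3\lambda$, then
\begin{equation}\label{eq:BB}
  \lambda\|w\|_\infty\lesssim\|w'\|_\infty,\qquad\|w''\|_\infty\lesssim\lambda\|w'\|_\infty.
\end{equation}

\begin{lemma}[Spiralling curves]\label{lem:curves}
There are absolute constants $\epsilon_0>0$ and $A\ge1$ with the following property. Let $b$ be a modulus that is not Dini, with $b\le\epsilon_0$ and $\int_0^1b(s)^2ds/s\le\epsilon_0$. Then there are injective, locally absolutely continuous curves $\gamma_{\rho,\tau}:\R\to\mathbb C$, for $\rho\ge0$ and $\tau\in\R$, such that:

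(a) $\gamma_{\rho,\tau+1}=\gamma_{\rho,\tau}$, $\gamma_{\rho,\tau}(u+1)=\gamma_{\rho,\tau}(u)+1$, and $\gamma_{\rho,\tau}(u)=u$ if $\rho\ge1/4$;

(b) $|\gamma_{\rho,\tau}(u)-\gamma_{\rho',\tau'}(u)|\le A(|\rho-\rho'|+|\tau-\tau'|)$;

(c) a subarc of $\gamma_{\rho,\tau}$ whose chord has length $\ell$ has length at most $2\ell$, and its Pompeiu-Hausdorff distance from the chord is at most $Ab(\ell)\ell$;

(d) for $0<h\le1/4$, the arc $\gamma_{0,\tau}([\tau-h,\tau])$ has length at least $hD_b(h)/32$.
\end{lemma}

\begin{proof}
The constant $\epsilon_0\le1/8$ will be decreased finitely many times. No implied constant depends on it.

\smallskip
\emph{Step 1: scales and cut-off functions.} Put $B_j(s)=\sqrt j\,b(s)$ for $j\ge1$, and $s_1=1/8$. Suppose that $s_j$ has been chosen with
\begin{equation}\label{eq:small}
   B_j(s_j)\le2\epsilon_0\le1/4,
\end{equation}
as is the case for $j=1$. Let $t_j$ be the integer power of $2$ such that
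$$
   B_j(s_j)s_j/2<t_j\le B_j(s_j)s_j.
$$
Since $b$ is not Dini, there is a least $n_j\ge1$ with $Z_j=\sum_{l=1}^{n_j}B_j(2^{-l}t_j)\ge1$. Note that $Z_j\le2$. Set $s_{j+1}=2^{-n_j-1}t_j$. Comparison on dyadic intervals gives
$$
 Z_j\log2\le\int_{s_{j+1}}^{s_j}\frac{B_j(s)}{s}\,ds\le Z_j\log2+B_j(s_j)\log\frac4{B_j(s_j)},
$$
where the last term accounts for $[t_j/2,s_j]$. Therefore
\begin{equation}\label{eq:mass}
   \frac1{2\sqrt j}\le\int_{s_{j+1}}^{s_j}\frac{b(s)}{s}\,ds\le\frac3{\sqrt j}.
\end{equation}
Summing \eqref{eq:mass} over the indices up to $j$ yields
\begin{equation}\label{eq:Dj}
   \sqrt{j+1}\le D_b(s_{j+1})\le8\sqrt j.
\end{equation}
As $b$ is nondecreasing, the first inequality implies
$$
 B_{j+1}(s_{j+1})\le b(s_{j+1})+\int_{s_{j+1}}^1\frac{b(s)^2}{s}\,ds\le2\epsilon_0.
$$
So the induction continues. Observe that $t_j\le s_j/4$ and $s_{j+1}\le t_j/4$.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
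$$
 \chi_j(s)=\chi(s/s_j),\qquad
 \psi_j(s)=\frac1{Z_j}\sum_{l=1}^{n_j}B_j(2^{-l}t_j)\,\chi(2^ls/t_j).
$$
Then $0\le\psi_j\le1$, with $\psi_j=1$ on $[0,2s_{j+1}]$ and $\psi_j=0$ on $[t_j,\infty)$. At most one term of $\psi_j$ varies on each dyadic interval. Together with the choice of $t_j$, this gives
\begin{equation}\label{eq:cut}
 t_j\big(|\chi_j'(s)|+s|\chi_j''(s)|\big)+s|\psi_j'(s)|+s^2|\psi_j''(s)|\lesssim B_j(s).
\end{equation}

\smallskip
\emph{Step 2: the Riesz product.} Let
$$
 m_j(\tau)=1+\iu\sqrt{\frac2j}\cos\frac{2\pi\tau}{t_j}-\frac1{2j}\cos\frac{4\pi\tau}{t_j},
 \qquad P_0=1,\qquad P_j=m_1\cdots m_j.
$$
These are $1$-periodic trigonometric polynomials. One has ${\rm Re}\,m_j\ge1/2$ and
$$
  |m_j(\tau)|^2=1+\frac1j+\frac1{4j^2}\cos^2\frac{4\pi\tau}{t_j}.
$$
Since $\prod_j(1+1/(4j^2))<2$, it follows that
\begin{equation}\label{eq:P}
  j+1\le|P_j|^2\le2(j+1),\qquad|P_j-P_{j-1}|\le3.
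\end{equation}
Because $t_{l+1}\le t_l/16$, the frequencies of $P_{j-1}$ are at most $2/(15t_j)$ in absolute value. Those of $P_j-P_{j-1}=P_{j-1}(m_j-1)$ thus lie between $1/(2t_j)$ and $3/t_j$ in absolute value. Let $w_j$ be the periodic primitive of $P_j-P_{j-1}$ with mean zero. By \eqref{eq:BB},
\begin{equation}\label{eq:w}
  |w_j|\lesssim t_j,\qquad|w_j'|\le3,\qquad|w_j''|\lesssim1/t_j,\qquad
  |P_{j-1}'|\le\sum_{l<j}|w_l''|\lesssim1/s_j.
\end{equation}

\smallskip
\emph{Step 3: definition of the curves.} Let $\xi\in[-1/2,1/2)$ be congruent to $u-\tau$ modulo $1$, and let $s=\sqrt{\rho^2+\xi^2}$. Define
$$
  \gamma_{\rho,\tau}(u)=u+\sum_{j\ge1}\big[\chi_j(s)w_j(\tau)+\xi\psi_j(s)w_j'(\tau)\big].
$$
The $j$-th term is $\lesssim t_j$ in absolute value and vanishes for $s\ge2s_j$. Hence the sum is continuous in $(\rho,\tau,u)$, smooth where $s>0$, and zero where $s\ge1/4$. Property (a) follows.

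For the estimates, take $u=\tau+\xi$ and write $\gamma=\gamma_{\rho,\tau}$. In the zone $2s_{j+1}\le s\le2s_j$ one has
$$
 \gamma(u)=\tau+\sum_{l<j}w_l(\tau)+\xi P_{j-1}(\tau)+\chi_j(s)w_j(\tau)+\xi\psi_j(s)w_j'(\tau).
$$
Put $E=\chi_j'(s)w_j(\tau)+\xi\psi_j'(s)w_j'(\tau)$. By \eqref{eq:small}, \eqref{eq:cut} and \eqref{eq:w}, one has $|E|\lesssim B_j(s)\le4\epsilon_0$ in this zone. Differentiating at fixed $u$, and using $1+\sum_{l<j}w_l'=P_{j-1}$, one obtains
$$
 \partial_\rho\gamma=\frac\rho sE,\qquad
 \partial_\tau\gamma=\xi P_{j-1}'+(\chi_j-\psi_j)w_j'+\xi\psi_jw_j''-\frac\xi sE.
$$
The large term $P_{j-1}$ has cancelled. Since $|\xi|\le2s_j$ and $|\xi|\psi_j(s)\le t_j$, estimate \eqref{eq:w} bounds both derivatives by an absolute constant. In view of the continuity at $s=0$, this proves (b).

The derivative with respect to $u$ is
\begin{equation}\label{eq:gprime}
  \gamma'(u)=P_{j-1}(\tau)\big[1+\psi_j(s)(m_j(\tau)-1)\big]+\frac\xi sE.
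\end{equation}
The bracket has real part at least $1/2$. For small $\epsilon_0$, estimate \eqref{eq:P} therefore gives
\begin{equation}\label{eq:speed}
  |\gamma'(u)|\ge\sqrt j/4.
\end{equation}
Suppose that $\rho=0$ and $0<|\xi|\le h\le1/4$. Then $s=|\xi|$ lies in a zone with $s_{j+1}\le h$. By \eqref{eq:Dj} and \eqref{eq:speed}, $|\gamma'(u)|\ge D_b(h)/32$, which proves (d).

\smallskip
\emph{Step 4: flatness.} As $|\partial_\xi s|\le1$ and $|\partial^2_\xi s|\le1/s$, estimates \eqref{eq:cut} and \eqref{eq:w} give $|\gamma''|\lesssim B_j(s)/s$ in the $j$-th zone. The first term in \eqref{eq:gprime} is even in $\xi$. Since $b(s)/s\le b(|\xi|)/|\xi|$, it follows from \eqref{eq:speed} that, for $0<a\le1/2$,
\begin{equation}\label{eq:osc}
 \left|\frac{\gamma''(\tau\pm a)}{\gamma'(\tau\pm a)}\right|\lesssim\frac{b(a)}a,\qquad
 \left|\frac{\gamma'(\tau-a)}{\gamma'(\tau+a)}-1\right|\lesssim b(a).
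\end{equation}
Both bounds are trivial where $s\ge1/4$. Integrating the first one shows that, for $0<a\le a'\le1/2$ and an absolute constant $\kappa$,
$$
 \left|\frac{\gamma'(\tau\pm a)}{\gamma'(\tau\pm a')}-1\right|\le(a'/a)^{\kappa b(a')}-1\le2\kappa b(a')\sqrt{a'/a},
$$
provided that $\kappa\epsilon_0\le1/2$. Combining this with the second bound gives
\begin{equation}\label{eq:central}
 \int_{\tau-a'}^{\tau+a'}|\gamma'(u)-\gamma'(\tau+a')|\,du\lesssim b(a')\,a'\,|\gamma'(\tau+a')|.
\end{equation}
In particular $\gamma'$ is locally integrable. Being continuous, and smooth off $\tau+\Z$, the curve $\gamma$ is locally absolutely continuous.

For every compact interval $J$ of length $d>0$ there is $z_J\in\mathbb C$, with $|z_J|\ge1/4$, such that
\begin{equation}\label{eq:J}
  \int_J|\gamma'(u)-z_J|\,du\lesssim b(d)\,d\,|z_J|.
\end{equation}
There are three cases. If $d\ge1/4$, take $z_J=1$ and apply \eqref{eq:central}, with $a'=1/2$, on each period meeting $J$. If $d<1/4$ and $J$ is within distance $d$ of $\tau+\Z$, apply \eqref{eq:central} with $a'=2d$. In the remaining case $|\gamma''/\gamma'|\lesssim b(d)/d$ on $J$, by \eqref{eq:osc}, and $z_J$ can be any value of $\gamma'$ on $J$.

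For small $\epsilon_0$, estimate \eqref{eq:J} places both the length of $\gamma(J)$ and the length $\ell$ of its chord between $\frac23d|z_J|$ and $\frac43d|z_J|$. So $\gamma$ is injective, the arc has length at most $2\ell$, and $d\le6\ell$. Again by \eqref{eq:J}, the curve differs on $J$ from its affine interpolant by $\lesssim b(d)d|z_J|\lesssim b(\ell)\ell$. This proves (c).
\end{proof}

\subsection{A paraconcave constraint describing an arc}

The distance from a curved arc has concave creases, which are incompatible with the required inequality when $\beta(0+)=0$. They can be removed by passing to Lieberman's regularized distance \cite{Lieb85}.

Fix a smooth probability density $\varphi$ on $\R^2$, supported in $\ball{0}{1/4}$. For a nonnegative $1$-Lipschitz function $g$ on $\R^2$, put
$$
   G_g(x,t)=\int g(x+tz)\varphi(z)\,dz,\qquad(x,t)\in\R^2\times\R.
$$
This function is $1$-Lipschitz in $x$ and $\frac14$-Lipschitz in $t$, and it is smooth for $t>0$. Let $\widetilde g(x)$ be the unique solution of $t=G_g(x,t)$. The contraction estimate shows that $\widetilde g$ is $\frac43$-Lipschitz. It also gives, for any other such function $g_1$,
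\begin{equation}\label{eq:reg}
  \tfrac45g\le\widetilde g\le\tfrac43g,\qquad
  |\widetilde g(x)-\widetilde g_1(x)|\le\tfrac43\sup_{\ball{x}{g(x)/3}}|g-g_1|.
\end{equation}
If $g$ is convex, then $G_g$ is jointly convex. In that case $\widetilde g$ is convex too, because its epigraph is $\{(x,t)\ |\ G_g(x,t)\le t\}$.

\begin{lemma}[Regularized distance from a flat arc]\label{lem:dist}
There is an absolute constant $\epsilon_1>0$ with the following property. Let $b\le\epsilon_1$ be a modulus, and let $\Gamma\subset\R^2$ be a compact arc. Suppose that every subarc with a chord of length $\ell$ is within Pompeiu-Hausdorff distance $b(\ell)\ell$ of that chord. Put $g=\dist{\cdot}{\Gamma}$ and $f=\widetilde g$. Then:

(t) $f$ is smooth off $\Gamma$, and $|\nabla f|\ge1/7$ there;

(tt) for all distinct $x,y\in\R^2$ and all $\lambda\in[0,1]$,
$$
 f(\lambda x+(1-\lambda)y)-\lambda f(x)-(1-\lambda)f(y)\lesssim b(|x-y|)|x-y|.
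$$
\end{lemma}

\begin{proof}
Let $a>0$ and $g(x)\le a$. For points of $\ball{x}{a}$, the nearest points of $\Gamma$ lie in $\ball{x}{3a}$. The smallest subarc containing $\Gamma\cap\ball{x}{3a}$ has a chord, possibly degenerate, of length at most $6a$. The distance $g_1$ from this chord is a convex function satisfying
\begin{equation}\label{eq:approx}
   |g-g_1|\le36\,b(a)a\quad\hbox{on }\ball{x}{a}.
\end{equation}

(t) Smoothness off $\Gamma$ follows from the implicit function theorem. Let $x\notin\Gamma$, put $a=g(x)$ and $t=f(x)\in[\frac45a,\frac43a]$, and take $g_1$ as in \eqref{eq:approx}. Differentiating the kernel $t^{-2}\varphi((\cdot-x)/t)$ shows that the derivatives of order $k=1,2$ of $G_g-G_{g_1}$ at $(x,t)$ are $\lesssim b(a)a^{1-k}$ in norm.

If $y\in\Gamma$ is nearest to $x$, then, for small $\epsilon_1$,
$$
 G_{g_1}(x,t)-G_{g_1}(y,t)\ge g_1(x)-g_1(y)-\frac t2\ge\frac a3-72\,b(a)a\ge\frac a4.
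$$
By convexity $|\nabla_xG_{g_1}(x,t)|\ge1/4$, so $|\nabla_xG_g(x,t)|\ge1/5$ if $\epsilon_1$ is small. Since $\nabla f=\nabla_xG_g/(1-\partial_tG_g)$, assertion (t) follows.

(tt) Keep the same notation, and let $e$ be a unit vector. With $\widehat e=(e,\langle\nabla f(x),e\rangle)$, differentiating the equation $f=G_g(\cdot,f)$ twice gives
$$
  (1-\partial_tG_g(x,t))\,f''(x)[e,e]=G_g''(x,t)[\widehat e,\widehat e\,].
$$
As $G_{g_1}$ is convex, it follows that
\begin{equation}\label{eq:hess}
   -f''(x)[e,e]\lesssim\frac{b(g(x))}{g(x)},\quad\forall x\notin\Gamma.
\end{equation}
Now consider a segment of length $\ell>0$. If $g\ge\ell$ on it, the right-hand side of \eqref{eq:hess} is at most $b(\ell)/\ell$ there, and (tt) follows by integration. Otherwise, the segment contains a point $z$ with $g(z)<\ell$. Take $g_1$ as in \eqref{eq:approx} for the ball $\ball{z}{2\ell}$. This ball contains $\ball{w}{g(w)/3}$ for each point $w$ of the segment. By \eqref{eq:reg}, $|f-\widetilde g_1|\lesssim b(\ell)\ell$ on the segment. Since $\widetilde g_1$ is convex, (tt) follows again.
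\end{proof}

\subsection{The example and its consequences}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Replacing $\beta$ by $\min\{\beta,1\}$ changes $D_\beta$ by a bounded amount, so assume $\beta\le1$. Let $r_k=2^{-k}$, where $k$ ranges over the positive integers with $Ar_k\le1$. Fix $\epsilon>0$ so small that
$$
  \epsilon\le\epsilon_0,\qquad\epsilon^2\int_0^1\frac{\beta(s)^2}{s}\,ds\le\epsilon_0,\qquad A\epsilon\le\epsilon_1.
$$
One more absolute restriction on $\epsilon$ appears below. Let $\gamma^k_{\rho,\tau}$ be the curves given by Lemma \ref{lem:curves} for the modulus $b_k(s)=\epsilon\beta(r_ks)$. By (a) and (b) of that lemma,
\begin{equation}\label{eq:near}
   |\gamma^k_{\rho,\tau}(u)-u|\le A/4.
\end{equation}

The annuli $\frac34r_k\le|p|\le\frac54r_k$ are pairwise disjoint. For $p=|p|e^{2\pi\iu\tau}$ in the $k$-th annulus, put $\rho=\big||p|/r_k-1\big|$ and
$$
   \Gamma_p(v)=r_k\big(\gamma^k_{\rho,\tau}(v/r_k+2\tau)-2\tau\big),\qquad v\in\R.
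$$
By Lemma \ref{lem:curves}(a), this does not depend on the choice of $\tau$, and it equals $v$ on the boundary of the annulus. For all other $p$, put $\Gamma_p(v)=v$. In every case $|\Gamma_p(v)-v|\le1/4$. Define
$$
   g_p=\dist{\cdot}{\Gamma_p([-1,1])},\qquad F(p,x)=\{-\widetilde g_p(x)\}.
$$
By \eqref{eq:reg},
$$
   \Solv(p)=\Gamma_p([-1,1])\subseteq\ball{0}{5/4},\qquad 0\in\Solv(0).
$$

\smallskip
(t) By Lemma \ref{lem:curves}(c) and scaling, Lemma \ref{lem:dist} applies to every $\Solv(p)$ with $b=A\epsilon\beta$. Its assertion (tt) shows that $F$ is $\beta$-paraconcave in $x$, provided that $\epsilon$ is below an absolute constant.

Each $F(p,\cdot)$ is $\frac43$-Lipschitz. So it is lower semicontinuous, and $v\leadsto\frac43|v|[-1,1]$ is an outer prederivative at the points of $\Solv(p)$. At $x\notin\Solv(p)$, take $H_{p,x}(v)=\{-\langle\nabla\widetilde g_p(x),v\rangle\}$, and let $u$ be the unit vector opposite to the gradient. Then Definition \ref{def:reg}(iii) holds with $\sigma=1/7$.

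To check the dependence on $p$, consider the closed sets $\Sigma(p)=\Gamma_p(\R)$. On the $k$-th annulus,
$$
   \Sigma(p)=r_k\big(\gamma^k_{\rho,\tau}(\R)-2\tau\big),
$$
and both $r_k\rho$ and a local branch of $r_k\tau$ are locally $1$-Lipschitz in $p$. By Lemma \ref{lem:curves}(b), $\Sigma$ is locally Lipschitz continuous with rate $2A+2$ off the origin. Also $\haus{\Sigma(p)}{\Sigma(0)}\le A|p|$, by \eqref{eq:near}. Hence $\Sigma$ is Lipschitz continuous on $\R^2$ with rate $2A+2$.

If $|y|\le1/4$, then $|y-\Gamma_p(0)|\le1/2$. Any point of $\Sigma(p)$ nearest to $y$ thus lies in $\ball{0}{3/4}$, and hence in $\Solv(p)$. So $g_p(y)=\dist{y}{\Sigma(p)}$ for such $y$. If $|x|\le1/8$, then $g_p(x)\le3/8$ and $\ball{x}{g_p(x)/3}\subseteq\ball{0}{1/4}$. Now \eqref{eq:reg} gives
$$
  |\widetilde g_p(x)-\widetilde g_q(x)|\le\tfrac43(2A+2)|p-q|,\quad\forall p,q\in\R^2,\ \forall x\in\ball{0}{1/8}.
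$$
This completes the proof of regularity.

\smallskip
(tt) Let $T$ be a multiselection of $\Solv$ on a neighbourhood $V$ of $0$. Fix $k$ such that $V$ contains the circle $|p|=r_k$, and write $\gamma_\tau=\gamma^k_{0,\tau}$. For $0<\theta\le1/4$, put $\Lambda=\theta D_{b_k}(\theta)/32$. The claim is that
\begin{equation}\label{eq:claim}
   \omega_T(2\pi r_k\theta)\ge r_k\big(\Lambda/2-(A+2)\theta\big).
\end{equation}
Suppose not, and let $p_n=r_ke^{2\pi\iu n\theta}$ for $n\ge0$. Since $|p_{n+1}-p_n|\le2\pi r_k\theta$, one can choose points $x_n\in T(p_n)$ successively, with $|x_{n+1}-x_n|$ smaller than the right-hand side of \eqref{eq:claim}. Write
$$
   x_n=r_k\big(\gamma_{n\theta}(u_n)-2n\theta\big),\qquad u_n\in\R.
$$
By Lemma \ref{lem:curves}(b),
$$
 |\gamma_{(n+1)\theta}(u_{n+1})-\gamma_{(n+1)\theta}(u_n)|\le\frac{|x_{n+1}-x_n|}{r_k}+(A+2)\theta<\frac\Lambda2.
$$
By Lemma \ref{lem:curves}(c), the arc of $\gamma_{(n+1)\theta}$ between $u_n$ and $u_{n+1}$ has length less than $\Lambda$.

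Take an integer $N\ge u_0$. Then $u_n\le N+n\theta$ for all $n$. Indeed, if this held for $n$ and failed for $n+1$, the interval $[u_n,u_{n+1}]$ would contain $N+[n\theta,(n+1)\theta]$. By Lemma \ref{lem:curves}(a) and (d), the arc just considered would then have length at least $\Lambda$. From \eqref{eq:near} one now obtains
$$
  {\rm Re}\,x_n\le r_k(N+A/4-n\theta)\longrightarrow-\infty.
$$
This contradicts $|x_n|\le5/4$ and proves \eqref{eq:claim}.

Finally, put $h=2\pi r_k\theta$. As $h\downarrow0$ with $k$ fixed,
$$
  D_{b_k}(\theta)=1+\epsilon\int_{h/2\pi}^{r_k}\frac{\beta(s)}{s}\,ds=\epsilon D_\beta(h)+O(1).
$$
Since $D_\beta(h)\to\infty$, inequality \eqref{eq:claim} gives (tt) with $c=\epsilon/(128\pi)$.
\end{proof}

\begin{corollary}[The exact threshold]\label{cor:threshold}
For a modulus $\beta$, the following assertions are equivalent:

(i) $\beta$ is Dini;

(ii) whenever $(\SVI_p)$ is regular at $(\bar p,\bar x)$ and $F$ is $\beta$-paraconcave in $x$, there is a neighbourhood $U$ of $\bar x$ such that $\Solv(\cdot)\cap U$ is nonempty-valued and Lipschitz continuous near $\bar p$;

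(iii) for every such problem with $\Pb=\X=\R^2$, $\Y=\R$ and $F$ single-valued, $\Solv$ has a Lipschitz continuous multiselection near $\bar p$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:dini} shows that (i) implies (ii), and (ii) clearly implies (iii).

Suppose that $\beta$ is not Dini. Let $\mu(t)=1/\log(e/t)$ for $t\le1$, and $\mu(t)=1$ for $t\ge1$. Then $\beta_1=\min\{\beta,\mu\}$ is a square Dini modulus. It is not Dini. This is clear if $\beta\le\mu$ near $0$. Otherwise there are $t_n\downarrow0$ with $\beta_1(t_n)=\mu(t_n)$, and
$$
  \int_{t_n}^{\sqrt{t_n}}\frac{\beta_1(s)}{s}\,ds\ge\frac{\log(1/t_n)}{2\log(e/t_n)}\longrightarrow\frac12,
$$
which rules out convergence at $0$. Theorem \ref{thm:lower}, applied to $\beta_1\le\beta$, provides a problem violating (iii).
\end{proof}

\begin{remark}[Two parameters are needed]
If $\Pb=\R$ and $\dim\X<\infty$, every regular problem has Lipschitz continuous soft truncations, with no concavity assumption. Indeed, let $2L\delta\le r\le\eta/2$ and $0<\delta\le\zeta$. Start from a point $x\in\Solv(p)\cap\ball{\bar x}{r}$ with $|p-\bar p|\le\delta$, and apply Proposition \ref{pro:source}(ttt) along finer and finer grids on both sides of $p$. As in \cite{Herm71}, the Arzel\`a-Ascoli theorem yields an $L$-Lipschitz selection of $\Solv$ on $\ball{\bar p}{\delta}$ through $(p,x)$. The union of all these selections is a soft truncation of radius $r$, and it is Lipschitz continuous with rate $L$.
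\end{remark}

\section{Conclusions}\label{Sect:5}

For regular set-valued inclusions, the concavity hypothesis in the truncation result of \cite{Uder20} can be weakened to $\beta$-paraconcavity in the unknown exactly when the modulus $\beta$ is Dini. Past this threshold, neither a different cut-off nor any other choice of subsets of the solution sets restores Lipschitz continuity in general. In Hilbert spaces, for moduli that are square Dini but not Dini, the optimal loss for soft truncations is of order $D_\beta(h)$. Two questions are left open.

\begin{itemize}
\item[1.] When $\beta$ is not square Dini, Corollary \ref{cor:threshold} shows that Lipschitz continuity can fail, but the optimal modulus of continuity has not been determined.

\item[2.] The proof of Theorem \ref{thm:upper} uses orthogonality in Step 2. In other Banach spaces the optimal loss may depend on the smoothness of the norm.
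\end{itemize}

\begin{thebibliography}{99}

\bibitem{BalRep10} M.V. Balashov and D. Repov\v s, {\it Weakly convex sets and modulus of nonconvexity}, J. Math. Anal. Appl. {\bf 371} (2010), 113--127.

\bibitem{CanSin04} P. Cannarsa and C. Sinestrari, {\it Semiconcave functions, Hamilton-Jacobi equations, and optimal control}, Birkh\"auser, Boston, 2004.

\bibitem{Dont02} A.L. Dontchev, {\it An inverse function theorem for metrically regular mappings}, arXiv:math/0209222 (2002).

\bibitem{DonRoc14} A.L. Dontchev and R.T. Rockafellar, {\it Implicit functions and solution mappings}, second edition, Springer, New York, 2014.

\bibitem{Herm71} H. Hermes, {\it On continuous and measurable selections and the existence of solutions of generalized differential equations}, Proc. Amer. Math. Soc. {\bf 29} (1971), 535--542.

\bibitem{Katz04} Y. Katznelson, {\it An introduction to harmonic analysis}, third edition, Cambridge University Press, Cambridge, 2004.

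\bibitem{Kuip55} N.H. Kuiper, {\it On $C^1$-isometric imbeddings. I, II}, Indag. Math. {\bf 17} (1955), 545--556, 683--689.

\bibitem{Lieb85} G.M. Lieberman, {\it Regularized distance and its applications}, Pacific J. Math. {\bf 117} (1985), 329--352.

\bibitem{More77} J.J. Moreau, {\it Evolution problem associated with a moving convex set in a Hilbert space}, J. Differential Equations {\bf 26} (1977), 347--374.

\bibitem{Role00} S. Rolewicz, {\it On $\alpha(\cdot)$-paraconvex and strongly $\alpha(\cdot)$-paraconvex functions}, Control Cybernet. {\bf 29} (2000), 367--377.

\bibitem{Toro95} T. Toro, {\it Geometric conditions and existence of bi-Lipschitz parameterizations}, Duke Math. J. {\bf 77} (1995), 193--227.

\bibitem{Uder20} A. Uderzo, {\it On differential properties of multifunctions defined implicitly by set-valued inclusions}, arXiv:2006.12142 (2020).

\end{thebibliography}

\end{document}
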